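# THE JACOBIAN CONSISTENCY OF THE SMOOTHED GENERALIZED FISCHER-BURMEISTER FUNCTION WITH 1 < p < 2 IS NOT UNIFORM ON LARGE SEMIDEFINITE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobian consistency of a smoothing function concerns a fixed point, whereas a smoothing method moves the point together with the parameter. We ask whether the consistency of the smoothed generalized Fischer-Burmeister function survives this motion. For $p=2$ it does, on second-order and semidefinite cones. For $1<p<2$ it does at every nonzero point for the second-order cone. Our main result is that, for each $p\in(1,2)$, it fails at the origin for all semidefinite cones of sufficiently large order. Some smoothed Jacobians then stay at a positive distance, independent of the parameter and of the order, from the convex hull of all Jacobians of the unsmoothed function. The origin for the second-order cone is left open.

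**Key words:** *generalized Fischer-Burmeister function, smoothing function, Jacobian consistency, gradient consistency, semidefinite cone*

**Mathematics Subject Classification:** *90C33, 49J52, 47A63*

## 1 Introduction

Let $\mathcal V$ be either $R^n$, with the Jordan product of the second-order cone (SOC) $K=K^n$, or the space $\mathcal S^r$ of real symmetric matrices, with the semidefinite cone $K=\mathcal S^r_+$. Let $e$ be its unit element. A complementarity problem on $K$ couples a smooth system of equations with the conditions

$$x\in K,\qquad y\in K,\qquad \langle x,y\rangle=0 .$$

For the SOC, Pan, Kum, Lim and Chen [15] expressed these conditions through the generalized Fischer-Burmeister (FB) function $\phi_p=\phi_{p,0}$. Chi, Wan and Zhu [7] introduced its smoothing

$$\phi_{p,t}(x,y)=N_t(x,y)-x-y,\qquad N_t(x,y)=\big(|x|^p+|y|^p+t^pe\big)^{1/p},\quad t\ge 0. \tag{1.1}$$

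Chen, Qi and Sun [6] introduced the Jacobian consistency in order to obtain superlinearly convergent smoothing Newton methods. It requires that $\operatorname{dist}(\phi_{p,t}'(u),\partial\phi_p(u))\to0$ as $t\downarrow0$, for each fixed $u=(x,y)$. Chen, Pan and Lin [4] proved it for the scalar generalized FB function. For the SOC, Ogasawara and Narushima [14] treated $p=2$. Chi, Wan and Zhu [7] treated the generalized function, and computed a value of $t$ which guarantees a prescribed accuracy.

That value tends to zero when $u$ approaches a point of nonsmoothness. In an algorithm, however, $u$ may approach such a point while $t\downarrow0$. We therefore ask whether

$$\operatorname{dist}\big(\phi_{p,t}'(u'),\partial\phi_p(u)\big)\to0\qquad\text{as }u'\to u,\ t\downarrow0 . \tag{1.2}$$

There are two reasons to expect a positive answer.

(i) For real-valued functions, (1.2) is the inclusion required by *gradient consistency*. It holds for the usual integral smoothings and for mollifiers; see Chen [5], Burke, Hoheisel and Kanzow [3], Ermoliev, Norkin and Wets [8], and the recent treatment by Le [12].

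(ii) It holds for (1.1) on the orthant. The scalar $p$-norm is nonsmooth only at the origin, where its subdifferential is the dual unit ball, and this ball contains every smoothed gradient.

The main contribution of this paper is a negative answer (Theorem 5.2). *For each $p\in(1,2)$ there are $r_0$ and $d_0>0$ such that, for all $r\geq r_0$, some diagonal $x,y\in\mathcal S^r$ satisfy*

$$\operatorname{dist}\Big(\phi_{p,t}'(tx,ty),\ \operatorname{conv}\bigcup_{u}\partial\phi_p(u)\Big)\ge d_0\qquad\text{for all }t>0 . \tag{1.3}$$

Thus these smoothed Jacobians cannot be approximated by averaging Jacobians of $\phi_p$, wherever those are taken. By contrast, short arguments give (1.2) for $p=2$, and for the SOC with $1<p\le 2$ and $u\ne0$ (Theorem 3.2). We do not decide the case $u=0$, $1<p<2$ for $K^n$ with $n\geq3$, and our $r_0$ is not explicit.

To prove (1.3), we suppose that a smoothed Jacobian is the expected Jacobian of $\phi_p$ at a random pair $(X,Y)$. Eigenvalue pairs of $(x,y)$ on the coordinate axes then force the limiting spectral distribution of $N_0(X,Y)$, suitably scaled, to have a finite $p$-th moment. Eigenvalue pairs on the diagonal of $R^2$ show that this is impossible. Most of the work is needed because $X$ and $Y$ need not commute.

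Section 2 collects some matrix inequalities. Section 3 gives the Jacobian formula and the positive results. Section 4 contains estimates that are independent of $r$, and Section 5 proves (1.3). Section 6 concludes the paper.

Throughout, $1<p\le2$, $q=p/(p-1)$ and $s^{\langle\alpha\rangle}=|s|^\alpha\operatorname{sign}s$. The space $\mathcal S^r$ carries the Frobenius norm, and distances between linear maps use the induced norm. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$, unless a subscript shows a further dependence.

## 2 Preliminaries

The Clarke Jacobian $\partial G(u)$ of a locally Lipschitz map $G$ is the convex hull of the limits of $G'(u')$ as $u'\to u$. It does not change if $u'$ is required to avoid a given null set [9].

**Definition 2.1.** We call $\phi_{p,t}$ *uniformly Jacobian consistent at* $u$ if (1.2) holds.

The divided difference of $f(s)=|s|^p$ is

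$$f[s,s']=\frac{|s|^p-|s'|^p}{s-s'}=p\int_0^1(\theta s+(1-\theta)s')^{\langle p-1\rangle}d\theta . \tag{2.1}$$

Put $B(s,s')=f[s,s']-s^{\langle p-1\rangle}$. For $s,z\ge0$, not both zero, put

$$a_z(s)=1/f[s,z],\qquad a=a_1,\qquad \psi(s)=s^{p-1}a(s)\in[0,1].$$

From (2.1),

$$|f[s,s']|\le f[|s|,|s'|]\asymp(|s|+|s'|)^{p-1},\qquad |f[s,s']-f[s,s'']|\le2|s'-s''|^{p-1}. \tag{2.2}$$

If $|s|$ stays in a fixed compact subset of $(0,\infty)$, then, for all real $s'$,

$$|B|\lesssim\min(|s'|,|s'|^{p-1}),\quad |\partial_sB|+|\partial_s^2B|\lesssim\min(|s'|,1),\quad |\partial_sf[s,s']|\lesssim(1+|s'|)^{p-2}. \tag{2.3}$$

For symmetric matrices $A,A'$ with spectral projections $\Pi_\lambda,\Pi'_{\lambda'}$, we write
$$T(A,A')=\sum T(\lambda,\lambda')\,\Pi_\lambda\otimes\Pi'_{\lambda'}.$$

We use the following facts from [2]. A function on $(0,\infty)$ which extends analytically to a self-map of the upper half-plane is operator monotone. If $m>0$ is operator monotone, then it is operator concave, and $s/m(s)$ is operator monotone. For $0<\alpha<1$, the power $W^\alpha$ is operator monotone, and its derivative at $W\succ0$ is

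$$D_\alpha(W)[H]=\frac{\sin\pi\alpha}{\pi}\int_0^\infty R_\sigma HR_\sigma\,\sigma^\alpha d\sigma,\qquad R_\sigma=(W+\sigma I)^{-1}. \tag{2.4}$$

By Kubo and Ando [11], for each operator monotone $m>0$ the expression $A'm(AA'^{-1})$ on commuting positive matrices extends to a jointly monotone and jointly concave map on all positive semidefinite pairs.

**Lemma 2.2.** *Let $Z\succ0$ and $Z^p\succeq|X|^p+|Y|^p$.*

*(i) If $Z'\succeq0$, $Z'^p\succeq|X'|^p+|Y'|^p$ and $\|\xi\|_p=1$, then*

$$|\xi_1|^{2-p}f[X,X']^2+|\xi_2|^{2-p}f[Y,Y']^2\preceq f[Z,Z']^2 . \tag{2.5}$$

*The primed matrices may have a different order.*

*(ii) For $z>0$ and any vector $v$, we have $|\langle a_z(Z)v,Y^{\langle p-1\rangle}v\rangle|\le\langle v,\psi(Z/z)v\rangle$.*

*Proof.* The function $m(s)=f[s^{1/p},1]^q$ is a multiple of a Stolarsky mean, and it is operator monotone [13]. Indeed,
$$m(s)^{-1/q}=\frac1p\int_0^1(\theta s+1-\theta)^{-1/q}d\theta$$
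has argument in $(-\pi/q,0)$ when $\operatorname{Im}s>0$.

(i) Since $2/q\le1$, the map $(A,A')\mapsto f[A^{1/p},A'^{1/p}]^2$ is jointly monotone and concave. It is homogeneous of degree $2/q$. Apply concavity, with weights $|\xi_i|^p$, to the pairs $(|X|^p,|X'|^p)/|\xi_1|^p$ and $(|Y|^p,|Y'|^p)/|\xi_2|^p$. Monotonicity and (2.2) then give (2.5). A zero weight is handled by a limit.

(ii) The functions $k_\pm(s)=s^{1/q}f[s^{1/p},z]^{\pm1}$ are operator monotone. For $k_+$, each factor has argument in $(0,\pi/q)$ on the upper half-plane. For $k_-$, use the monotonicity of $s/m(s)$. With $g=a_z(Z)v$, the Cauchy-Schwarz inequality gives

$$\langle g,Y^{\langle p-1\rangle}v\rangle^2\le\langle g,k_+(|Y|^p)g\rangle\,\langle v,k_-(|Y|^p)v\rangle .$$

Replacing $|Y|^p$ by $Z^p$ increases both factors to $\langle v,\psi(Z/z)v\rangle$. □

## 3 Smoothing Function

We identify $r\times r$ matrices with $R^r\otimes R^r$.

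**Theorem 3.1.** *Let $1<p\le2$ and $t\ge0$.*

*(i) If $x,y\in\mathcal S^r$ and $z=N_t(x,y)\succ0$, then $N_t'(x,y)(h,k)=J_1h+J_2k$, where*

$$J_1=f[z,z]^{-1}f[x,x],\qquad J_2=f[z,z]^{-1}f[y,y]. \tag{3.1}$$

*(ii) For both types of cone,*
$$\|N_t(x,y)-N_t(x',y')\|\le(\|x-x'\|^p+\|y-y'\|^p)^{1/p}.$$

*Proof.* Part (i) follows from the Daleckii-Krein formula [2] and the chain rule. By (2.5), $\sum_i|\xi_i|^{2-p}\|J_i^Tg\|^2\le\|g\|^2$. Maximizing over $\xi$ gives $\sum_i\|J_i^Tg\|^q\le\|g\|^q$. Duality and integration along a segment prove (ii) for $t>0$, and we then let $t\downarrow0$.

The SOC algebra embeds in some $\mathcal S^r$ by $x\mapsto x_1I+\sum_{i\ge2}x_i\Gamma_i$, where the $\Gamma_i$ are anticommuting traceless symmetric involutions. This embedding is a multiple of an isometry, so (ii) holds for the SOC as well. □

**Remark.** For $p=2$, (ii) is an estimate of Araki-Yamagami type [1]. The restriction $p\le2$ is needed for Clarke's theory to apply. For the idempotents $x,y=\frac12(1;\cos\theta,\pm\sin\theta)$ of $K^3\cong\mathcal S^2_+$, the smaller spectral value of $N_0(x,y)$ is $(1-\cos\theta)^{1/p}$. Hence $\phi_p$ is not locally Lipschitz when $p>2$.

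**Theorem 3.2.** *(i) Let $p=2$. For both types of cone and all $u$, $t>0$ and $\rho>0$,*

$$\operatorname{dist}\Big(\phi_{2,t}'(u),\ \operatorname{conv}\bigcup_{\|u'-u\|\le\rho}\partial\phi_2(u')\Big)\le2\|e\|^2t^2/\rho^2 .$$

*In particular, $\phi_{2,t}$ is uniformly Jacobian consistent everywhere.*

*(ii) For the SOC and $1<p\le2$, $\phi_{p,t}$ is uniformly Jacobian consistent at every $u\ne0$.*

*Proof.* (i) Let $x=\sum\lambda_ic_i$ be a spectral decomposition. Choose random signs such that $x'=\sum\pm(\lambda_i^2+t^2)^{1/2}c_i$ has mean $x$. Then
$$N_0(x',y)=N_t(x,y)=:z,\qquad \mathbb E\|x'-x\|^2=t^2\|e\|^2.$$
The derivative $N_t'(x,y)(h,k)$ solves $z\circ(\cdot)=x\circ h+y\circ k$. Hence $N_t'(x,y)=\mathbb EN_0'(x',y)$. All these maps have norm at most one, so Chebyshev's inequality gives the estimate. Taking $\rho=\sqrt t$ and using the upper semicontinuity of $\partial\phi_2$ gives (1.2).

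(ii) Let $w(u)=|x|^p+|y|^p$. It suffices to treat $w(u)\in\operatorname{bd}K^n\setminus\{0\}$. For $u'$ near $u$, let $\lambda$ be the smaller spectral value of $w(u')$, and let $\Pi$ project onto its spectral vector. Then

$$N_t'(u')=p^{-1}(\lambda+t^p)^{-1/q}\,\Pi w'(u')+H(u',t),$$

where $H$ is continuous at $(u,0)$.

If $\lambda=0$, then $\Pi w'(u')=0$, because $w$ takes its values in $K^n$. In particular $H(u,0)=\lim_{t\downarrow0}N_t'(u)$. This limit lies in $\partial N_0(u)$ by the pointwise Jacobian consistency [7, Theorem 4.3].

If $\lambda>0$, then
$$N_t'(u')=\theta N_0'(u')+(1-\theta)H(u,0)+o(1),\qquad \theta=\big(\lambda/(\lambda+t^p)\big)^{1/q}.$$
The convexity of $\partial N_0(u)$ completes the proof. □

## 4 Estimation of the Jacobians of $\phi_p$

From now on $1<p<2$. In this section $X,Y\in\mathcal S^r$ satisfy $W=|X|^p+|Y|^p\succ0$. We put $Z=W^{1/p}$ and $\hat Z=\min(Z,1)$, and $J_1,J_2$ are given by (3.1) at $(X,Y)$ with $t=0$.

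For unit vectors $v,w$, define $j(v,w),d(v)\in R^2$ by

$$j_i(v,w)=\langle v\otimes w,J_i(v\otimes w)\rangle,\qquad d_i(v)=\langle v,J_i(I)v\rangle .$$

These quantities are linear in $J_i$ and unchanged by positive scaling of $(X,Y)$. Also $j(v,w)=j(w,v)$. We write $\langle A\rangle_v=\langle v,Av\rangle$, and $\mu_v,\mu_v^Y$ for the spectral measures of $Z,Y$ at $v$.

For $P\in R^2\setminus\{0\}$, let $\xi_P=P/\|P\|_p$ and

$$\delta(v,P)=1-\xi_P\cdot d(v),\qquad \omega(v,P)=\int\min\big(1,|z/\|P\|_p-1|\big)^2d\mu_v(z),$$

$$\varepsilon(v,P)^2=\delta(v,P)+\omega(v,P).$$

The number $\varepsilon(v,P)$ measures how far $v$ is from being a joint eigenvector with eigenvalue pair $P$. For $\xi=\xi_P$, put
$$\Delta=Z^{p-1}-\xi_1X^{\langle p-1\rangle}-\xi_2Y^{\langle p-1\rangle}.$$
The concavity of $s^{1/q}$, with weights $|\xi_i|^p$, gives $0\preceq\Delta\preceq2Z^{p-1}$. By (2.4),

$$\delta(v,P)=p\,\langle D_{1/p}(W)[\Delta]\rangle_v\in[0,2]. \tag{4.1}$$

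A number $L>1$, depending only on $p$, will be fixed by a scalar inequality in Lemma 4.5. Put

$$\mathcal T_x=\{(\pm1,0),(\pm L,0)\},\qquad \mathcal T_y=\{(0,\pm1),(0,\pm L)\},\qquad \mathcal T=\mathcal T_x\cup\mathcal T_y .$$

Let $\Pi_P$ be the spectral projection of $Z$ for $[\frac12\|P\|_p,2\|P\|_p]$. Then $\|v-\Pi_Pv\|\le2\varepsilon(v,P)$.

**Lemma 4.1.** *Let $\|\xi\|_p=1$. Suppose that $|\chi(s)|\lesssim(1+s)^{-p/2}$ and $|\chi(s)-\chi(1)|\lesssim|s-1|$ for $s\geq0$. Then*

$$\|(X^{\langle p/2\rangle}-\xi_1^{\langle p/2\rangle})\chi(Z)v\|+\|(Y^{\langle p/2\rangle}-\xi_2^{\langle p/2\rangle})\chi(Z)v\|\lesssim\varepsilon(v,\xi).$$

*Proof.* By homogeneity,
$$b_x(s):=|s|^p/q-xs^{\langle p-1\rangle}+|x|^p/p\asymp(s^{\langle p/2\rangle}-x^{\langle p/2\rangle})^2.$$
The matrix $A=b_{\xi_1}(X)+b_{\xi_2}(Y)=\Delta+b_1(Z)$ satisfies $0\preceq A\preceq C(I+W)$.

By (4.1) and (2.4), there is $\sigma\in[1,2]$ such that $u=(1+\sigma)R_\sigma v$ has $\langle\Delta\rangle_u\lesssim\delta$. Moreover $\langle b_1(Z)\rangle_u\lesssim\omega$, and $u'=\chi(Z)v-\chi(1)u$ has $\langle I+W\rangle_{u'}\lesssim\omega$. Hence $\|A^{1/2}\chi(Z)v\|\lesssim\varepsilon$. □

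The lemma applies to the indicator of $[\frac12,2]$ and, uniformly in $z\ge0$, to its product with $a_z$. By scaling, it also applies to points of norm $L$.

Next we put
$$\mathcal I(v,w)=\langle f[Z,Z]^{-1}B(Y,Y)\rangle_{v\otimes w}.$$

**Lemma 4.2.** *Let $P=(0,y_0)\in\mathcal T_y$ and $\varepsilon(v,P)\le\varepsilon\le5$.*

*(i) For every unit vector $w$,*
$$j_2(v,w)=\langle a_{|y_0|}(Z)f[y_0,Y]\rangle_w+O(\varepsilon^2+\varepsilon\langle\hat Z\rangle_w).$$

*(ii) If also $Q\in\mathcal T_x$ and $\varepsilon(w,Q)\le\varepsilon$, then*
$$\mathcal I(v,w)=\langle a_{|y_0|}(Z)B(y_0,Y)\rangle_w+O(\varepsilon^{1+2/p}+\varepsilon^{2+2/q}).$$

*Proof.* **Step 1.** Put $E(z)=I-a_z(Z)f[|Y|,z]$. We claim that, uniformly in $z>0$,

$$0\le\langle E(z)\rangle_v\lesssim\varepsilon^2,\qquad\|E(z)^Tv\|\lesssim\varepsilon . \tag{4.2}$$

By scaling, take $|y_0|=1$. By (2.5), $I-E(z)$ is a contraction. Thus the quadratic form of $E(z)$ lies between $0$ and $2I$, and $\|E(z)^Tv\|^2\le2\langle E(z)\rangle_v$. It therefore suffices to bound this form at $v'=\Pi_Pv$.

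By (2.2) and (2.3),
$$f[|s|,z]=f[1,z]+\alpha_z(|s|^p-1)+\rho_z(s),\qquad |\alpha_z|\lesssim1,\quad|\rho_z(s)|\lesssim(|s|^{p/2}-1)^2 .$$
Consequently
$$\langle E(z)\rangle_{v'}=\big\langle a_z(Z)v',\ (\alpha_z|X|^p+\rho_z(Z)-\rho_z(Y))v'\big\rangle .$$
Each term is $O(\varepsilon^2)$ by the Cauchy-Schwarz inequality and Lemma 4.1. This proves (4.2). Lemma 4.1 also gives

$$\int\min(1,|y-y_0|)^2d\mu_v^Y(y)\lesssim\varepsilon^2. \tag{4.3}$$

**Step 2.** Let $T$ be either $f[\cdot,\cdot]$ or $B$, and put $M(y)=a_{|y|}(Z)T(y,Y)$. In the operator norm, (2.5) gives $\|M(y)\|\le2$. By (2.3), $\|M'(y)\|\lesssim1$ for $|y-y_0|\le\frac12$.

With $\Pi^Z_z,\Pi^Y_y$ denoting spectral projections, we have

$$f[Z,Z]^{-1}T(Y,Y)=(I-\mathbf E)\mathbf M,\qquad \mathbf E=\sum_zE(z)\otimes\Pi_z^Z,\quad\mathbf M=\sum_y\Pi^Y_y\otimes M(y).$$

Also $\langle\mathbf M\rangle_{v\otimes w}=\int\langle M(y)\rangle_w\,d\mu^Y_v(y)$. For a spectral projection $\Pi$ of $Z$, put
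$$\Gamma(\Pi)=\sup_y\|\Pi M(y)w\|+\sup_{|y-y_0|\le1/2}\|\Pi M'(y)w\|\lesssim1.$$
By (4.3), $(I\otimes\Pi)\mathbf M(v\otimes w)=v\otimes\Pi M(y_0)w+O(\varepsilon\Gamma(\Pi))$. Since $I\otimes\Pi$ commutes with $\mathbf E$, (4.2) yields

$$|\langle\mathbf E^T(v\otimes\Pi w),\mathbf M(v\otimes w)\rangle|\lesssim\varepsilon^2\|\Pi w\|\,\Gamma(\Pi). \tag{4.4}$$

**Step 3.** Let $F(y)=\langle a_{|y|}(Z)B(y,Y)\rangle_w$ and $H=|Y|(I+|Y|)^{-1}$. Write $\dot a_z=\partial_za_z$. For $|y-y_0|\le\frac12$, (2.3) gives $|\dot a_{|y|}(s)|\lesssim(1+s)^{-p}$ and

$$|F'(y)|\lesssim\|H^{1/2}w\|\Big(\|H^{1/2}a_{|y|}(Z)w\|+\|(|Y|+|Y|^p)^{1/2}\dot a_{|y|}(Z)w\|\Big). \tag{4.5}$$

To prove (i), take $T=f[\cdot,\cdot]$. Operator monotonicity allows us to replace $|Y|$ by $Z$ in (4.5), so $|F'(y)|\lesssim\langle\hat Z\rangle_w$. The derivative of
$$\langle M(y)\rangle_w=F(y)+\operatorname{sign}(y)\langle a(Z/|y|)\rangle_w$$
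obeys the same bound. Now use (4.3), and (4.4) with $\Pi=I$.

To prove (ii), take $T=B$. Lemma 4.1 at $Q$ and Hölder's inequality give $\||Y|^{p-1}\Pi_Qw\|\lesssim\varepsilon^{2/q}$. They also bound each norm in (4.5) by $O(\varepsilon^{1/p})$; in the first two norms we split off $w-\Pi_Qw$. Thus

$$\Gamma(\Pi_Q)+\sup_y|F(y)|\lesssim\varepsilon^{2/q},\qquad |F'(y)|\lesssim\varepsilon^{2/p}\quad(|y-y_0|\le\tfrac12).$$

Now use (4.3), and (4.4) with $\Pi=\Pi_Q$ and $\Pi=I-\Pi_Q$. □

**Lemma 4.3.** *Let $Q\in\mathcal T_x$, $\delta=\delta(w,Q)$, $\varepsilon=\varepsilon(w,Q)$ and $\eta>0$. Then*

*(i) $\||Y|^{p-1}a_z(Z)w\|\le\eta+C_\eta\delta$ for all $z>0$;*

*(ii) $\|\min(|Y|,1)^{p/2}a_\ell(Z)w\|\le\eta\varepsilon+C_\eta\sqrt\delta$ for $\ell\in\{1,L\}$.*

*Proof.* Put $V=|Y|^p$. By concavity, $\Delta\succeq W^{1/q}-(W-V)^{1/q}\succeq D_{1/q}(W)[V]$. Hence (4.1) and (2.4) give

$$\int_0^\infty\!\!\int_0^\infty\|V^{1/2}R_\sigma R_\tau w\|^2\sigma^{1/q}\tau^{1/p}\,d\sigma\,d\tau\lesssim\delta . \tag{4.6}$$

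We also have

$$a_z(Z)=\frac{\sin(\pi/p)}{\pi}\int_0^\infty\frac{\tau^{1/p}}{z^p+\tau}R_\tau\,d\tau,\qquad\frac{\tau^{1/p}}{z^p+\tau}\le\tau^{-1/q}. \tag{4.7}$$

(i) Let $u=a_z(Z)w$, so that $\langle W^{2/q}\rangle_u\le1$. Bounding $V^{2/q}$ by its tangent at $\kappa W$, where $\kappa>0$, we obtain

$$\langle V^{2/q}\rangle_u\le\kappa^{2/q}+C_\kappa\int_0^\infty\|V^{1/2}R_\sigma u\|^2\sigma^{2/q}d\sigma .$$

In the last integral, split (4.7) at $\tau=\gamma\sigma$. The part $\tau\ge\gamma\sigma$ contributes $O(\gamma^{-1/q}\delta)$. This follows from (4.6), the Cauchy-Schwarz inequality and
$$\int_{\gamma\sigma}^\infty\tau^{-2/q-1/p}d\tau=q(\gamma\sigma)^{-1/q}.$$
Since $V\preceq W$, the other part contributes at most a constant times

$$\sup_{s>0}\int_0^\infty\frac{s\,\sigma^{2/q}}{(s+\sigma)^2}\Big(\int_0^{\gamma\sigma}\frac{\tau^{-1/q}}{s+\tau}d\tau\Big)^2d\sigma .$$

This integral does not depend on $s$. As $2/q<1$, it tends to zero with $\gamma$ by dominated convergence. Choose $\kappa$, then $\gamma$, and take square roots.

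(ii) Restrict (4.7), with $z=\ell$, to $1/n\le\tau\le n$, and multiply it by $\frac1n\int_n^{2n}\sigma R_\sigma d\sigma$. The result is a function $\chi_n(Z)$. By Dini's theorem on $[0,\infty]$, $\chi_n\to a_\ell$ uniformly. The derivatives converge uniformly near $\|Q\|_p$.

Rescale $\chi_n$ by a factor tending to one, so that it agrees with $a_\ell$ at $\|Q\|_p$. For large $n$ we then have $\|(a_\ell-\chi_n)(Z)w\|\le\eta\varepsilon$. On the other hand, (4.6) gives $\|V^{1/2}\chi_n(Z)w\|\le C_n\sqrt\delta$. □

We shall use the identity

$$\tfrac12\big(f[\ell,s]-f[-\ell,s]\big)=\ell^{p-1}\big(1-\beta(s/\ell)\big),\qquad\beta(s)=\frac{|s|^p-s^2}{1-s^2}. \tag{4.8}$$

Here $0\le\beta(s)\le|s|^p/(1+|s|^p)$, and $\beta(s)/|s|^p$ decreases in $|s|$.

Since $p<2$, (2.1) shows that $f[s,1]$, as a function of $u=s^{p-1}$, is an average of weighted $\ell_{1/(p-1)}$-norms of $(u,1)$. Its second derivative is therefore positive, and each tangent $cu+c'$ has $c,c'>0$.

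For $P\in\mathcal T_y$ and $Q\in\mathcal T_x$, let $c_{PQ},c'_{PQ}$ be the coefficients of the tangent at $s_0=\|P\|_p/\|Q\|_p$. Then

$$1-c_{PQ}\psi(s)-c'_{PQ}\psi(1/s)\gtrsim\min(1,|\log(s/s_0)|)^2, \tag{4.9}$$

and the left side vanishes at $s_0$. Given unit vectors $v_P$ for $P\in\mathcal T$, define

$$G=\sum_{P\in\mathcal T_y,\,Q\in\mathcal T_x}\big[1-(c_{PQ}\xi_P+c'_{PQ}\xi_Q)\cdot j(v_P,v_Q)\big],$$

$$\delta_{\mathcal T}=\sum_{P\in\mathcal T}\delta(v_P,P),\qquad\varepsilon_{\mathcal T}^2=\sum_{P\in\mathcal T}\varepsilon(v_P,P)^2\le24 .$$

The next lemma bounds $\varepsilon_{\mathcal T}^2$ by an affine function of $J_1,J_2$.

**Lemma 4.4.** *There are constants $C_1,C_2>0$, depending only on $p$, such that after multiplying $(X,Y)$ by a suitable positive number,*
$$\varepsilon_{\mathcal T}^2\le C_1G+C_2\delta_{\mathcal T}.$$

*Proof.* Put

$$\Omega=\sum_{P\in\mathcal T_y,\,Q\in\mathcal T_x}\iint\min\Big(1,\Big|\log\frac z{\|P\|_p}-\log\frac{z'}{\|Q\|_p}\Big|\Big)^2d\mu_{v_P}(z)\,d\mu_{v_Q}(z').$$

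Divide $(X,Y)$ by a number drawn from $\mu_{v_{(1,0)}}$. By the triangle inequality for the truncated logarithmic distance, the mean of $\sum_P\omega(v_P,P)$ is $O(\Omega)$. Fix a scaling for which this bound holds. Then
$$\varepsilon^2:=\varepsilon_{\mathcal T}^2\le\delta_{\mathcal T}+C\Omega.$$

Let $v_\pm=v_{(0,\pm\ell)}$ and $w=v_Q$, where $\ell\in\{1,L\}$ and $Q\in\mathcal T_x$. We claim that, for every $\eta>0$,

$$|\mathcal I(v_+,w)-\mathcal I(v_-,w)|\le\eta\varepsilon^2+C_\eta\delta_{\mathcal T}. \tag{4.10}$$

**Case (1)** Let $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small in terms of $\eta$. Both exponents in Lemma 4.2(ii) exceed $2$. By (4.8), the difference in (4.10) is therefore within $\eta\varepsilon^2/2$ of
$$-2\ell^{p-1}\langle a_\ell(Z)w,\beta(Y/\ell)w\rangle.$$
Lemma 4.1 gives $\|\beta(Y/\ell)^{1/2}w\|\lesssim\varepsilon$. The Cauchy-Schwarz inequality and Lemma 4.3(ii) now give (4.10).

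**Case (2)** Let $\varepsilon>\varepsilon_0$. By (2.2), $|B(s,s')|\le2|s'|^{p-1}$. Hence
$$|\mathcal I(v_\pm,w)|\le2\sup_{z>0}\||Y|^{p-1}a_z(Z)w\|.$$
Apply Lemma 4.3(i) with $\eta\varepsilon_0^2/4$ in place of $\eta$. This proves (4.10).

By Lemma 2.2(ii),

$$\pm j_2(v_\pm,w)\le\iint\psi(z/z')\,d\mu_{v_\pm}(z)\,d\mu_w(z')\pm\mathcal I(v_\pm,w).$$

Combine these inequalities, and their counterparts with $X$ and $Y$ exchanged, with (4.9) and (4.10). We obtain $c\,\Omega\le G+C\eta\varepsilon^2+C_\eta\delta_{\mathcal T}$, where $c>0$. A small $\eta$ completes the proof. □

For a unit vector $w$ and $\ell\in\{1,L\}$, put

$$\rho_\ell(w)=1-\frac14\sum_{P\in\mathcal T,\ \|P\|_p=\ell}\xi_P\cdot j(v_P,w),\qquad\kappa=L^{1-p}.$$

**Lemma 4.5.** *For a suitable $L$, there is a continuous function $\Psi$ with $\Psi(z)\gtrsim\min(z,1)^p$ and $\lim_{z\downarrow0}\Psi(z)/z^p=(1-\kappa)/2$, such that*

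$$\langle\Psi(Z)\rangle_w\le L\rho_L(w)-\rho_1(w)+C\varepsilon_{\mathcal T}^2, \tag{4.11}$$

$$|\rho_1(w)-\langle\hat Z\rangle_w|\lesssim\langle\hat Z^p\rangle_w+\varepsilon_{\mathcal T}^2 . \tag{4.12}$$

*Proof.* The function $b(z)=1-a(z)=z-z^pa(z)$ is increasing, and $0\le b(z)\le\min(z,1)$. Define

$$\Psi_0(z)=Lb(z/L)-\tfrac L4b(z/L)^2-b(z)-(1-\kappa)\frac{z^p}{2+z^p}.$$

Then $\Psi_0(z)/z^p\to(1-\kappa)/2$ as $z\downarrow0$. Since $a(z)\ge1/(1+z)$,

$$\frac{\Psi_0(z)}{z^p}\ge\frac1{1+z}-\frac1{2+z^p}-\kappa-\frac1L\qquad(0<z\le4).$$

For $z\ge4$ we have $\Psi_0(z)\ge\frac34Lb(4/L)-2$, and this bound tends to $1$ as $L\to\infty$. Fix $L$ so large that $\kappa\le\frac12$ and $\Psi_0(z)\ge2c_0\min(z,1)^p$ for some $c_0>0$.

Put $\beta_\ell=\frac12(\beta(X/\ell)+\beta(Y/\ell))$. Lemma 4.2(i), its counterpart for $\mathcal T_x$, and (4.8) give

$$\rho_\ell(w)=\bar\rho_\ell+O(\varepsilon_{\mathcal T}^2+\varepsilon_{\mathcal T}\langle\hat Z\rangle_w),\qquad\bar\rho_\ell=\langle b(Z/\ell)\rangle_w+\langle a(Z/\ell)w,\beta_\ell w\rangle . \tag{4.13}$$

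The properties of $\beta$ and the operator concavity of $s/(1+s)$ imply

$$0\preceq\beta_1\preceq W(2I+W)^{-1},\qquad\kappa\beta_1\preceq L\beta_L\preceq LI .$$

The first relation and (4.13) give (4.12).

Next let $u_\ell=\frac12(I+a(Z/\ell))w$. By polarization,

$$\bar\rho_1\le\langle b(Z)\rangle_w+\langle\beta_1\rangle_{u_1},\qquad L\bar\rho_L\ge L\langle b(Z/L)-\tfrac14b(Z/L)^2\rangle_w+\kappa\langle\beta_1\rangle_{u_L}.$$

We can write $u_1=\kappa u_L+(1-\kappa)\chi(Z)w$ with $0\le\chi\le1$. By convexity,
$$\langle\beta_1\rangle_{u_1}-\kappa\langle\beta_1\rangle_{u_L}\le(1-\kappa)\langle W(2I+W)^{-1}\rangle_w.$$
Thus $L\bar\rho_L-\bar\rho_1\ge\langle\Psi_0(Z)\rangle_w$. The error from (4.13) is at most $C\varepsilon_{\mathcal T}^2+c_0\langle\hat Z^2\rangle_w$. Hence (4.11) holds with $\Psi(z)=\Psi_0(z)-c_0\min(z,1)^2$. □

On the axes we have just detected a term of order $Z^p$. On the diagonal of $R^2$ this term cancels.

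**Lemma 4.6.** *Let $\xi=2^{-1/p}(1,1)$ and $\varepsilon^2=\varepsilon(v_+,\xi)^2+\varepsilon(v_-,-\xi)^2$. For every orthonormal basis $w_1,\dots,w_r$ and every $\eta>0$,*

$$\frac1r\sum_{k=1}^r\Big(1-\tfrac12\xi\cdot[j(v_+,w_k)-j(v_-,w_k)]\Big)\ge\frac{\operatorname{tr}\hat Z}r-\eta\varepsilon^2-C_\eta\frac{\operatorname{tr}\hat Z^2}r . \tag{4.14}$$

*Proof.* The left side does not depend on the basis, so we take eigenvectors of $Z$. Let $w$ be one of them, with eigenvalue $z$. Put $S_1=2^{1/p}X$ and $S_2=2^{1/p}Y$, and let $\pi_i$ be the spectral measure of $S_i$ at $w$. Then

$$\tfrac12\sum_i\int|s|^pd\pi_i=z^p,\qquad\bar s:=\tfrac12\sum_i\int s\,d\pi_i\in[-z,z]. \tag{4.15}$$

Define

$$\Phi_i(s)=\int f[s,s']^2d\pi_i(s'),\qquad A=f[Z,z]^2-\tfrac12\sum_i\Phi_i(S_i),\qquad g=a_z(Z)v_+ .$$

By (2.5), $A\succeq0$. The inequality $2\langle h',h\rangle\le\|h'\|^2+1$, with $h=v_+\otimes w$ and $h'=f[S_i,S_i](g\otimes w)$, gives

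$$2\big(1-\xi\cdot j(v_+,w)\big)\ge\langle A\rangle_g\ge0 . \tag{4.16}$$

We claim that, for $z\le1$,

$$\langle A\rangle_g\ge2(z-\bar s)-\eta\varepsilon^2-C_\eta\Theta,\qquad\Theta=z^2+\sum_i\int\min(s^2,|s|^p)d\pi_i . \tag{4.17}$$

Since $A\succeq0$ and $\Theta\ge z^2$, we may assume that $z$ is as small as we wish in terms of $\eta$.

**Step 1.** Fix $\gamma\in(0,\frac14)$. The intervals $[\gamma^{k+1},\gamma^k)$, $1\le k\le\lceil\gamma^{-2}\rceil$, have total $\mu_{v_+}$-mass at most $4\varepsilon^2$. One of them, say $[\gamma\rho,\rho)$, has mass at most $4\gamma^2\varepsilon^2$. We may assume that $z\le\gamma\rho$. Split $g=g_0+g_1+g_2+g_3$ according to the following spectral sets of $Z$:

$$(0,\gamma\rho),\qquad[\gamma\rho,\rho),\qquad[\rho,\infty)\setminus[\tfrac12,2],\qquad[\tfrac12,2].$$

With $g'=g_2+g_3$, we have $\langle A\rangle_g\ge\langle A\rangle_{g'}+2\langle g_0+g_1,Ag'\rangle$.

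Operator monotonicity gives

$$\|(|S_i|+z)^\alpha u\|\lesssim\|(Z+z)^\alpha u\|\qquad(0\le\alpha\le p/2). \tag{4.18}$$

Also $\Phi_i(s)\lesssim(|s|+z)^{2p-2}$. Let $c=\min(1-p/2,\,p-1)>0$. Using (4.18) with the exponents $p-1$ and $p-1\pm c$, we obtain

$$|\langle g_1,Ag_2\rangle|\lesssim\gamma\varepsilon^2,\qquad|\langle g_0,Ag_2\rangle|\lesssim\gamma^c\varepsilon^2 .$$

In $\langle g_0+g_1,Ag_3\rangle$ we may replace $\Phi_i(s)$ by $\Phi_i(s)-|s|^p$, because $\frac12\sum_i|S_i|^p=Z^p$. Considering $|s|\le\frac12$, $|s-1|\le\frac12$ and the remaining $s$ separately, we find

$$|\Phi_i(s)-|s|^p|\lesssim\big[(|s|+z)^{p-1+c}+|s|^{p/2}\big]\big(|s^{\langle p/2\rangle}-1|+z\big).$$

Apply (4.18) to the first factor and Lemma 4.1 to the second. This gives
$$|\langle g_0+g_1,Ag_3\rangle|\lesssim\gamma^c\varepsilon(\varepsilon+z).$$

**Step 2.** Put $S_0=Z$ and $\Phi_0(s)=f[s,z]^2$. For $i=0,1,2$, let $F_i(s)=\Phi_i(s)-|s|^{2p-2}$. The concavity of $s^{2/q}$ gives

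$$A\succeq F_0(S_0)-\tfrac12F_1(S_1)-\tfrac12F_2(S_2).$$

With $k(s)=s^{\langle p-1\rangle}-1$, relations (2.2), (2.3) and (4.15) imply

$$|F_i(s)-F_i(1)|\lesssim z|k(s)|+z^{p-1}k(s)^2 .$$

Lemma 4.1 for $g_3$, and (4.18) for $g_2$, give $\|k(S_i)g'\|\le C_\gamma\varepsilon$. Furthermore $\|g'\|^2=1+O_\gamma(z+\varepsilon)$. Finally,

$$f[1,s]^2=1+2s-2|s|^p+O(\min(s^2,|s|^p)).$$

The terms of order $p$ cancel by (4.15), so that
$$F_0(1)-\tfrac12F_1(1)-\tfrac12F_2(1)=2(z-\bar s)+O(\Theta).$$
Together with Step 1, this yields

$$\langle A\rangle_g\ge2(z-\bar s)-C\gamma^c\varepsilon^2-C_\gamma(\Theta+z\varepsilon+z^{p-1}\varepsilon^2).$$

Choose $\gamma$, then the upper bound on $z$, and apply Young's inequality to $z\varepsilon$. This proves (4.17).

**Step 3.** Apply the same argument to $(-X,-Y)$ and $v_-$. This changes the sign of $\bar s$, which therefore cancels. For $z>1$ use only (4.16).

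It remains to sum $\Theta$ over the eigenvectors with $z\le1$. Let $\Pi=1_{(0,1]}(Z)$. The operator norm of $|S_i|^{p/2}\Pi$ is at most $\sqrt2$. Hence

$$\operatorname{tr}\big(\Pi\min(S_i^2,|S_i|^p)\big)\le\operatorname{tr}\min(|S_i|,1)^2+2\operatorname{tr}1_{(1,\infty)}(|S_i|)\lesssim\operatorname{tr}\hat Z^2 .$$

The last step uses $|S_i|^p\preceq2Z^p$ and the monotonicity of eigenvalues. This proves (4.14). □

## 5 Failure of the Uniform Jacobian Consistency

The map $N_0$ is positively homogeneous, and $|X|^p+|Y|^p$ is singular only on a null set. Therefore

$$\partial N_0(0,0)=\overline{\operatorname{conv}}\{N_0'(X,Y):|X|^p+|Y|^p\succ0\}=\operatorname{conv}\bigcup_u\partial N_0(u). \tag{5.1}$$

Let $\mathcal D_r$ be the supremum of $\operatorname{dist}(N_1'(x,y),\partial N_0(0,0))$ over all diagonal $x,y\in\mathcal S^r$. For $P=(x_P,y_P)$ and $Q=(x_Q,y_Q)$, put

$$z_P=(\|P\|_p^p+1)^{1/p},\qquad\nu(P,Q)=\frac{(f[x_P,x_Q],\,f[y_P,y_Q])}{f[z_P,z_Q]} .$$

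**Lemma 5.1.** *Suppose that $\liminf_{r\to\infty}\mathcal D_r=0$. Let $\mathcal P\subset R^2$ be a finite set containing $0$, and let $\eta>0$. Then, for some $r$, there are a finitely valued random pair $(X,Y)$ as in Section 4 and random unit vectors $v_P$, $P\in\mathcal P$, such that*

$$\|\mathbb Ej(v_P,v_Q)-\nu(P,Q)\|\le\eta\quad(P\ne Q),\qquad\|\mathbb Ed(v_P)-\nu(P,P)\|\le\eta\quad(P\ne0).$$

*The vector $v_0$ is uniform on the standard basis and independent of everything else.*

*Proof.* Fix a small $\theta>0$. Let $x,y$ be diagonal, with each nonzero $P\in\mathcal P$ occurring $\lfloor\theta r\rfloor$ times as a pair $(x_{ii},y_{ii})$. Let all the other pairs be $0$. This divides the indices into classes.

By (5.1), along a subsequence $r\to\infty$ there are finitely valued random pairs with
$$\|\mathbb EN_0'(X,Y)-N_1'(x,y)\|\to0.$$
Choose the $v_P$ independently and uniformly among the standard basis vectors of their classes. The error in $\mathbb Ed(v_P)$ is $O(\theta^{-1/2})$ times the last norm.

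For $i\ne l$, let $h=(e_i\otimes e_l+e_l\otimes e_i)/\sqrt2\in\mathcal S^r$. Then

$$\langle h,J_1h\rangle=j_1(e_i,e_l)+\langle e_l\otimes e_i,J_1^T(e_i\otimes e_l)\rangle . \tag{5.2}$$

If $i,l$ lie in the classes of $P,Q$, the corresponding entry of $N_1'(x,y)$ is $\nu_1(P,Q)$. We show that the last term of (5.2) is negligible on average. Its sum over two classes is $\operatorname{tr}(\mathsf FJ_1^T(\Pi\otimes\Pi'))$, where $\mathsf F$ exchanges the tensor factors and $\Pi,\Pi'$ are coordinate projections.

By (2.2), $f[s,s']=m(s,s')(|s|^{p-1}+|s'|^{p-1})$ with $m$ bounded. Computing in an eigenbasis of $X$ gives

$$|\operatorname{tr}(\mathsf F\,m(X,X)(A\otimes A'))|\lesssim\|A\|_F\|A'\|_F . \tag{5.3}$$

Let $z_i$ be the eigenvalues of $Z$, and let $\epsilon_i$ be independent uniform signs. In an eigenbasis of $Z$,

$$(Z^{p-1}\otimes I)f[Z,Z]^{-1}=\mathbb E_\epsilon\Big[\operatorname{diag}_i(\epsilon_i)\otimes\operatorname{diag}_l\Big(\sum_i\epsilon_i\psi(z_i/z_l)\Big)\Big].$$

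The two factors have mean square Frobenius norms at most $r$ and $r^2$. Also $|X|^{p-1}Z^{1-p}$ is a contraction. Applying (5.3) to this term and to its mirror image shows that the sum is $O(r^{3/2})$. The average is thus $O(\theta^{-2}r^{-1/2})$. The same argument applies to $J_2$.

Finally, drawing $v_0$ from the whole standard basis changes the expectations by $O(\theta|\mathcal P|)$. Choose $\theta$ small, and then $r$ large. □

**Theorem 5.2.** *Let $1<p<2$. There are $r_0$ and $d_0>0$, depending only on $p$, such that for every $r\ge r_0$ some diagonal $x,y\in\mathcal S^r$ satisfy (1.3). In particular, $\phi_{p,t}$ is not uniformly Jacobian consistent at the origin for $\mathcal S^r_+$ with $r\ge r_0$.*

*Proof.* Since $N_t'(tx,ty)=N_1'(x,y)$, it suffices by (5.1) to show that $\liminf\mathcal D_r>0$. Suppose the contrary.

Let $\xi=2^{-1/p}(1,1)$. For each $n$, apply Lemma 5.1 with $\eta=n^{-2}$ to

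$$\mathcal P_n=n\mathcal T\cup\{\zeta\xi:\ \zeta\in\mathbb Z,\ |\zeta|\le n\}.$$

Use the vectors $v_{nP}$, $P\in\mathcal T$, in Lemma 4.4, and scale each sample of $(X,Y)$ as that lemma prescribes. This scaling does not depend on $v_0$.

We have $z_{nP}=n\|P\|_p(1+O(n^{-p}))$, and the left side of (4.9) vanishes at $s_0$. Hence $\mathbb EG$ and $\mathbb E\delta_{\mathcal T}$ are $O(n^{-p})$, and

$$\mathbb E\varepsilon_{\mathcal T}^2\lesssim n^{-p}. \tag{5.4}$$

**Step 1: finite $p$-th moments.** Fix $Q=\zeta\xi$ with $\zeta\in\mathbb Z$. Let $\mu_Q^n$ be the expected spectral measure of $nZ$ at $v_Q$. From (4.8) and the expansion $a(z)=1-z+z^p+O(z^2)$,

$$\mathbb E\rho_\ell(v_Q)=\frac{z_Q}{\ell n}-\frac{\frac12|\zeta|^p+\frac1p}{(\ell n)^p}+o(n^{-p})\qquad(n\to\infty).$$

Thus (4.11) and (5.4) give

$$\limsup_{n\to\infty}\int n^p\Psi(z/n)\,d\mu_Q^n\le\frac{1-\kappa}2\,(|\zeta|^p+C_0),$$

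where $C_0$ does not depend on $\zeta$. In particular, $\int\min(z,n)^pd\mu_Q^n$ is bounded in $n$. Then (4.12) gives $\int\min(z,n)\,d\mu_Q^n\to z_Q$.

Pass to a subsequence along which every $\mu_Q^n$ converges weakly to a probability measure $\bar\mu_Q$ on $[0,\infty)$. Uniform integrability and Fatou's lemma give

$$\int z\,d\bar\mu_Q=z_Q\ge|\zeta|,\qquad\int z^pd\bar\mu_Q\le|\zeta|^p+C_0 . \tag{5.5}$$

Since $s^p-ps+p-1\gtrsim\min(1,|s-1|)^2$ for $s\geq0$, it follows that

$$\int\min(1,|z/\zeta-1|)^2\,d\bar\mu_{\pm\zeta\xi}\lesssim\zeta^{-p}\qquad(\zeta=1,2,\dots). \tag{5.6}$$

Moreover, as $n\to\infty$,

$$\mathbb E\delta(v_{\pm\zeta\xi},\pm\xi)\to1-(\zeta/z_{\zeta\xi})^{p-1}\le\zeta^{-p}. \tag{5.7}$$

**Step 2: the contradiction.** Fix an integer $\zeta\geq1$. Apply Lemma 4.6 to the pair $(n/\zeta)(X,Y)$ and the vectors $v_{\pm\zeta\xi}$, take expectations, and let $n\to\infty$. Averaging over $v_0$ produces the normalized traces. The left side of (4.14) tends to

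$$1-\xi\cdot\nu(\zeta\xi,0)=1-\frac{(\zeta^p+1)^{1/p}-1}{\zeta}=\frac1\zeta-\frac1{p\zeta^p}+O(\zeta^{-2p}).$$

By (5.6) and (5.7), we obtain, for every $\eta>0$,

$$\frac1\zeta-\frac1{p\zeta^p}+O(\zeta^{-2p})\ge\int\min(z/\zeta,1)\,d\bar\mu_0-\frac{C\eta}{\zeta^p}-C_\eta\int\min(z/\zeta,1)^2d\bar\mu_0 . \tag{5.8}$$

By (5.5), $\bar\mu_0$ has mean $1$ and a finite $p$-th moment. Since $1<p<2$, dominated convergence gives, as $\zeta\to\infty$,

$$\int\min(z/\zeta,1)\,d\bar\mu_0=\frac1\zeta+o(\zeta^{-p}),\qquad\int\min(z/\zeta,1)^2d\bar\mu_0=o(\zeta^{-p}).$$

Cancel $1/\zeta$ in (5.8), multiply by $\zeta^p$, and let $\zeta\to\infty$. We get $1/p\le C\eta$ for every $\eta>0$, which is impossible. □

## 6 Conclusions

Among the exponents $1<p\le2$, only $p=2$ makes the smoothed generalized FB function uniformly Jacobian consistent on all semidefinite cones. For the other exponents and large orders, a convergence analysis cannot assume that limits of smoothed Jacobians along arbitrary convergent sequences belong to the Clarke Jacobian of $\phi_p$.

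For the SOC this assumption is valid at every nonzero point. We have not determined whether it is valid at the origin when $n\ge3$ and $1<p<2$, nor the smallest matrix order at which it fails.
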